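# One Action Is Enough: The Complexity of Model Checking Epistemic PDL over Uncertainty Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Wang proved that model checking iteration-free epistemic PDL over finite, explicitly given uncertainty maps is PSPACE-complete, and later extended this to the full language. We show that a single fixed formula, with one action symbol, one proposition letter and one star, is already PSPACE-complete, even on disjoint unions of cycles. With one action and no knowledge test under a star, model checking is $\Delta_2^p$-complete. We then determine the complexity for every number of action symbols and every set of program constructors, both with the formula in the input and in the worst case over fixed formulas.

## 1 Introduction

In *conformant planning*, an agent must reach a goal although she is unsure where she starts and observes nothing on the way. Her knowledge can change even if she can only wait. Suppose that a courier hides behind a wall while a guard walks one of the following two rounds:

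$$s_0\longrightarrow s_1{:}\,\mathit{Safe}\longrightarrow s_0\qquad\qquad s_2\longrightarrow s_3\longrightarrow s_4{:}\,\mathit{Safe}\longrightarrow s_2$$

She knows that the guard starts at $s_0$ or at $s_2$. After one step it may be safe to leave, but only after five steps does she *know* that it is. How hard is it to reason about such an agent?

Yu, Li and Wang [20] introduced the logic EPDL for conformant planning over transition systems with initial uncertainty. They proved that model checking its iteration-free fragment is PSPACE-complete, and conjectured EXPTIME-completeness for the full language. The journal version [13] shows instead that the full language is in PSPACE too. The familiar hardness arguments rely on a choice between actions. The reduction in [20] uses two action symbols per variable of a quantified Boolean formula (QBF). The usual reduction from automata to plan existence needs two letters.

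We show that no choice of action is needed. Let $a^n$ be the $n$-fold composition of $a$, and put

$$\pi_0=(?Kp;a^4)+(?\langle a\rangle Kp;a^6)+(?(\neg Kp\wedge\neg\langle a\rangle Kp);a^5),$$

$$\theta=\langle\pi_0^*\rangle(Kp\wedge\langle a\rangle Kp).$$

In the story, the courier repeatedly waits four, five or six steps, depending on what she knows. The formula says that she eventually knows two consecutive moments to be safe. Our results are as follows.

- Model checking the fixed formula $\theta$ is PSPACE-complete, even when $a$ is a permutation of the states (Theorem 3.1).
- With one action and no $K$ inside a starred program, model checking is $\Delta_2^p$-complete. The hardest fixed formulas of this kind are $\Theta_2^p$-complete (Theorem 4.1).
- Every fragment given by a number of action symbols and a set of program constructors is complete for P, $\Delta_2^p$ or PSPACE (Theorem 5.1). This contains the PSPACE-completeness theorems of [20] and [13]. The iteration-free lower bound holds with two actions and union alone, while with one action the iteration-free language is in P.

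The closest epistemic work concerns the *clock semantics* of temporal logics of knowledge [7, 11]; see [2] for perfect recall in general. Under the clock semantics, PSPACE-completeness is known when the formula is part of the input. For fixed formulas, the best earlier bounds we know give hardness for each level of the polynomial hierarchy. We obtain PSPACE-hardness with one agent who observes nothing. In automata theory, Czerwiński et al. [6] give conditional time lower bounds for testing a fixed $\omega$-regular property of the characteristic sequence of a unary nondeterministic automaton (NFA). We show that this problem is PSPACE-complete for a suitable property.

Several of our tools are borrowed. Coding assignments by residues modulo primes goes back to Stockmeyer and Meyer [17]. Coding PSPACE by long products of permutations is due to Cai and Furst [4], following Barrington [1]. Göller and Lohrey [9] combined such ideas to obtain a fixed PSPACE-hard CTL formula over one-counter processes, and our Section 4 parallels the results on the logic EF in [9, 10].

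In [9], the formula runs divisibility tests on the counter, and the control states convert residues into binary. Our $\theta$ is only a finite automaton that reads one bit per step, so the order of the computation must be built into those bits. The main new ingredient, Lemma 3.1, does this by making the encoding of [17] preserve order. Its rapidly decreasing weights resemble those that Lohrey [14] uses for compressed words.

Section 2 recalls the framework. Section 3 treats $\theta$, and Section 4 treats formulas without knowledge under iteration. Section 5 completes the classification, and Section 6 concludes.

## 2 Basic framework

### 2.1 Epistemic PDL and its fragments

**Definition 2.1 (EPDL [20]).** Formulas and programs are given by

$$\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid[\pi]\phi\mid K\phi,\qquad \pi::=a\mid{?\phi}\mid\pi;\pi\mid\pi+\pi\mid\pi^*,$$

where $p$ is a proposition letter and $a$ an action symbol. We use the usual Boolean abbreviations, as well as $\langle\pi\rangle=\neg[\pi]\neg$ and $\hat K=\neg K\neg$.

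**Definition 2.2 (Uncertainty map).** An uncertainty map $\mathcal M=\langle S,\{R_a\},V,U\rangle$ is a finite Kripke model together with a non-empty set $U\subseteq S$. A pointed map is a pair $\mathcal M,s$ with $s\in U$. We write $U|^a$ for the set of $R_a$-successors of states in $U$, and $\mathcal M|^a$ for $\mathcal M$ with $U$ replaced by $U|^a$. This notation extends to sequences of actions.

**Definition 2.3 (Semantics).** Letters and Boolean connectives are interpreted as usual, and $\mathcal M,s\vDash K\phi$ iff $\mathcal M,s'\vDash\phi$ for all $s'\in U$. A program $\pi$ denotes a relation $[\![\pi]\!]$ on pointed maps:

- $[\![a]\!]$ relates $\mathcal M,s$ to $\mathcal M|^a,s'$ whenever $sR_as'$;
- $[\![?\phi]\!]$ is the identity on the pointed maps that satisfy $\phi$;
- the constructors $;$, $+$ and $*$ denote composition, union and reflexive transitive closure.

Finally, $[\pi]\phi$ holds iff $\phi$ holds at every $[\![\pi]\!]$-successor.

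For $k\in\{1,2,\dots,\omega\}$ and $O\subseteq\{;,+,?,*\}$, let $\mathrm{EPDL}_k(O)$ be the fragment with $k$ action symbols and program constructors from $O$. The number of proposition letters is not restricted. For a fixed $\phi$, the problem $\mathrm{MC}(\phi)$ asks whether a given pointed map satisfies $\phi$.

Maps are given explicitly, and formulas as syntax trees. Reductions are polynomial-time many-one, except that P-hardness refers to logarithmic space. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$, and that $\Theta_2^p$ is its subclass with logarithmically many oracle queries. All our PSPACE upper bounds for EPDL come from the following result.

**Theorem 2.1 (Li, Yu and Wang [13]).** *Model checking EPDL over uncertainty maps is in PSPACE.*

### 2.2 Maps with one action

With a single action $a$, the uncertainty set depends only on the time. Put $U_t=U|^{a^t}$, and write $s,t\vDash\phi$ if $s\in U_t$ and $\mathcal M|^{a^t},s\vDash\phi$. The *trace* of $\mathcal M$ is the bit sequence $\beta_0\beta_1\cdots$ in which $\beta_t=1$ iff $p$ holds throughout $U_t$.

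**Definition 2.4 (Cycle map).** A cycle map is a disjoint union of cycles $\mathbb Z_m$, where $a$ adds $1$ and $U$ consists of the state $0$ of each cycle. The *current state* of the cycle $\mathbb Z_m$ at time $t$ is $t\bmod m$.

A *condition of period $m$* is a property of natural numbers that depends only on the residue modulo $m$. It is always presented as a table of $m$ bits.

**Proposition 2.1.** *From a non-empty list of conditions one can compute in polynomial time a cycle map, with the single letter $p$, such that $\beta_t=1$ iff $t$ satisfies every condition.*

**Proof.** Take one cycle per condition, and make $p$ true at the residues that satisfy it. The set $U_t$ consists of the current states of the cycles. ∎

## 3 Model checking with one action and one formula

We reduce QBF to $\mathrm{MC}(\theta)$. The trace will describe an exponentially long sequence of transpositions, and $\pi_0$ will multiply them.

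### 3.1 Listing assignments in order

Transpositions do not commute, so we must control the order in which they appear. For this purpose we give each Boolean variable a whole group of primes.

**Lemma 3.1.** *Given a 3-CNF $F$ over $x_1,\dots,x_N$, one can compute in polynomial time a list of conditions, primes $\ell_1,\dots,\ell_N$ bounded by a polynomial in $N$, and positive integers $L,w_1,\dots,w_N$ in binary, such that $\tau(x)=\sum_i x_iw_i$ has the following properties.*

1. *The map $\tau:\{0,1\}^N\to\mathbb N$ is strictly increasing for the lexicographic order, and its values are below $L$.*
2. *A number $u$ satisfies all the conditions iff $u\equiv\tau(x)\pmod L$ for some satisfying assignment $x$ of $F$.*
3. *If $u\equiv\tau(x)\pmod L$, then $x_i=0$ iff $\ell_i$ divides $u$.*

**Proof.** Split the first $N(N+1)/2$ primes into consecutive groups $G_1,\dots,G_N$ with $|G_i|=i$. These primes are polynomially bounded in $N$. Let $\ell_i$ be the least member of $G_i$, and let $P_i$ be the product of its members. Put

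$$L=P_1\cdots P_N,\qquad w_i=L/P_i.$$

We have $P_1=2$ and $P_{i+1}\ge2P_i$. Hence $w_1=L/2$ and $w_{i+1}\le w_i/2$. It follows that $\sum_{j>i}w_j<w_i$ and $\sum_jw_j<L$, which gives (1).

The number $P_i$ divides $w_j$ for $j\ne i$ and is coprime to $w_i$. Therefore

$$\tau(x)\equiv x_iw_i\pmod\ell\quad\text{and}\quad w_i\not\equiv0\pmod\ell\qquad\text{for all }\ell\in G_i.\tag{$*$}$$

This gives (3).

For $u\in\mathbb N$, define the assignment $x(u)$ by setting $x(u)_i=0$ iff $\ell_i$ divides $u$. The conditions are:

- (A) for each $i$ and each $\ell\in G_i$: the number $u$ is congruent to $0$ or to $w_i$ modulo $\operatorname{lcm}(\ell_i,\ell)$;
- (B) for each clause of $F$: the assignment $x(u)$ satisfies the clause.

Each period is a product of at most three of our primes, so the tables can be written down in polynomial time.

It remains to prove (2). Suppose that $u\equiv\tau(x)\pmod L$ and that $x$ satisfies $F$. Then (A) follows from $(*)$. By (3) we have $x(u)=x$, which gives (B).

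Conversely, suppose that $u$ satisfies the conditions, and let $x=x(u)$. By (B), $x$ satisfies $F$. Fix $\ell\in G_i$. If $x_i=0$, then $u\not\equiv w_i\pmod{\ell_i}$, so (A) gives $u\equiv0\pmod\ell$. If $x_i=1$, then $u\not\equiv0\pmod{\ell_i}$, so (A) gives $u\equiv w_i\pmod\ell$. In both cases $u\equiv\tau(x)\pmod\ell$ by $(*)$. Since $L$ is the product of these distinct primes, $u\equiv\tau(x)\pmod L$. ∎

**Example 1.** For $N=2$ the groups are $\{2\}$ and $\{3,5\}$, so $L=30$, $w_1=15$ and $w_2=2$. The conditions (A) amount to $u\bmod15\in\{0,2\}$. Their solutions below $30$ are $0,2,15,17$, which represent $00,01,10,11$ in this order.

### 3.2 From QBF to permutations

Deciding the truth of

$$\alpha=\exists y_1\forall y_2\cdots\exists y_{n-1}\forall y_n\,\chi,$$

where $n$ is even and $\chi$ is propositional, is PSPACE-complete [17]. We work with permutations of $\{0,\dots,4\}$, multiplied from left to right. Let $g_0$ be the identity. For $1\le j\le4$, let $g_j$ exchange $j-1$ and $j$. Let $\gamma_0$ be the 5-cycle $j\mapsto j+2\bmod5$.

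The next proposition is a form of the theorem of Cai and Furst [4]. We include a proof of the version we need.

**Proposition 3.1.** *Let $H=2^{3n+4}$. There is a function $f:\{0,\dots,H-1\}\to\{0,\dots,4\}$, with $f(i)$ computable from $\alpha$ and $i$ in time polynomial in $|\alpha|$, such that the product $g_{f(0)}\cdots g_{f(H-1)}$ is $\gamma_0$ if $\alpha$ is true and the identity otherwise.*

**Proof.** For $y\in\{0,1\}^n$ put $v(y)=\chi(y)$. For shorter $y$ put $v(y)=\neg(v(y0)\wedge v(y1))$. Two steps of this recursion give

$$v(y)=(v(y00)\wedge v(y01))\vee(v(y10)\wedge v(y11)),$$

so $v(\epsilon)$ is the truth value of $\alpha$.

Some 5-cycle is a commutator of two 5-cycles [1], and all 5-cycles are conjugate. So for every 5-cycle $\gamma$ we can fix 5-cycles $\lambda,\mu$ with $\lambda\mu\lambda^{-1}\mu^{-1}=\gamma^{-1}$.

We define a word $W(y,\gamma)$ of $8^{n-|y|}$ permutations whose product is $\gamma$ if $v(y)=1$ and the identity otherwise. For $|y|=n$, this requirement determines the single letter. For $|y|<n$, take

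$$W(y0,\lambda)\;W(y1,\mu)\;W(y0,\lambda^{-1})\;W(y1,\mu^{-1})\;\gamma$$

and pad it on the right with identities. If $v(y0)=v(y1)=1$, the product is $\gamma^{-1}\gamma$, the identity. Otherwise the four subwords cancel, and the product is $\gamma$. Thus the requirement is met.

The leading octal digit of a position tells whether it lies in one of the four subwords, and in which. Hence any letter of $W(\epsilon,\gamma_0)$ can be found with at most $n$ recursive calls and one evaluation of $\chi$.

Finally, every permutation of five points is a product of at most ten adjacent transpositions. Replace each letter of $W(\epsilon,\gamma_0)$ by a fixed word of length $16$ over $g_0,\dots,g_4$ with the same product. The resulting word has length $H$ and defines $f$. ∎

### 3.3 Lower bound

We arrange time in five columns: $t=5u+j$, with $0\le j\le4$, lies in *row* $u$ and *column* $j$. Call $t$ *marked* if $\beta_t=1$. For $0\le i<2H$ define

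$$J(i)=\begin{cases}\{f(i)\}\setminus\{0\}&\text{if }i<H,\\ \{2,3\}&\text{if }i=H,\\ \emptyset&\text{if }i>H.\end{cases}$$

**Proposition 3.2.** *From $\alpha$ one can compute in polynomial time a cycle map $\mathcal M_\alpha$, with the single letter $p$, for which there are numbers $0\le u_0<u_1<\dots<u_{2H-1}<L$ such that*

$$\beta_{5u+j}=1\iff\text{there is }i\text{ with }u\equiv u_i\pmod L\text{ and }j\in J(i).$$

**Proof.** By Proposition 3.1, we can construct in polynomial time a Boolean circuit with $3n+5$ inputs and with outputs $o_0,\dots,o_4$ such that, on input $i$, the output $o_j$ is $1$ iff $j\in J(i)$.

Introduce a variable for each input and each gate, and let $F$ be the usual 3-CNF stating that all gates are evaluated correctly. List the input variables first, starting with the most significant. Every input $i$ extends to exactly one satisfying assignment $x^i$, and $x^0,x^1,\dots$ is lexicographically increasing.

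Apply Lemma 3.1 to $F$ and put $u_i=\tau(x^i)$. By part (1), these numbers increase and lie below $L$. Impose the following conditions on $t=5u+j$:

- the number $u$ satisfies each condition of the lemma;
- for each $h\in\{0,\dots,4\}$: if $j=h$, then the prime that the lemma attaches to the variable $o_h$ does not divide $u$.

A condition of period $m$ on $u$, even one that also refers to $j$, is a condition of period $5m$ on $t$. So all tables have polynomial size.

By part (2), the first group of conditions says that $u\equiv u_i\pmod L$ for some $i$. By part (3), the second group then says that $o_j$ is $1$ in $x^i$, that is, $j\in J(i)$. Proposition 2.1 now gives $\mathcal M_\alpha$. ∎

**Proposition 3.3.** *For every $s$ in the uncertainty set of $\mathcal M_\alpha$, we have $\mathcal M_\alpha,s\vDash\theta$ iff $\alpha$ is true.*

**Proof.** Every state has exactly one successor. Hence, at time $t$, the formulas $Kp$ and $\langle a\rangle Kp$ have the truth values $\beta_t$ and $\beta_{t+1}$. Call $t$ a *goal* if $\beta_t\beta_{t+1}=11$. At any other time, $\pi_0$ has exactly one move:

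| $\beta_t\beta_{t+1}$ | $10$ | $00$ | $01$ |
|---|---|---|---|
| next time | $t+4$ | $t+5$ | $t+6$ |

So $\theta$ holds iff this walk, started at time $0$, reaches a goal.

Column $0$ is never marked, so the move from a row depends only on the marks in that row. A row with at most one mark contains no goal. From an unmarked row, the walk goes to the same column of the next row. From a row whose only mark is in column $h$, it goes to the next row with columns $h-1$ and $h$ exchanged and the other columns unchanged.

Among the rows before $u_H$, the row $u_i$ therefore applies $g_{f(i)}$ to the column, and every other row applies the identity. Since the $u_i$ increase, the walk enters row $u_H$ in the column to which $g_{f(0)}\cdots g_{f(H-1)}$ sends $0$.

If $\alpha$ is true, this is column $2$. Columns $2$ and $3$ of that row are marked, so the walk is at a goal.

If $\alpha$ is false, this is column $0$. Columns $0$ and $1$ of that row are unmarked, and so are all later rows below $L$. The walk thus stays in column $0$ and arrives at time $5L$ without having met a goal. The trace has period $5L$, so the walk repeats itself and never meets a goal. ∎

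Together with Theorem 2.1, this proves our main result.

**Theorem 3.1.** *$\mathrm{MC}(\theta)$ is PSPACE-complete, even on cycle maps with the single letter $p$.*

### 3.4 Consequences

Write $X$ for $(0+1)$. On a cycle map, $\theta$ holds iff the trace has a prefix in the regular language

$$R=(1X^3+X1X^4+00X^3)^*\,11.$$

If the map may be nondeterministic, we can move an automaton for $R$ into it and dispense with union. Let

$$\theta'=\langle(?(q\leftrightarrow Kp);a)^*\rangle r.$$

**Theorem 3.2.** *$\mathrm{MC}(\theta')$ is PSPACE-complete, even on maps in which every state has a successor.*

**Proof.** Fix a complete deterministic automaton for $R$ with state set $E$, initial state $e_0$ and transition function $\delta$. Add the states $E\times\{0,1\}$ to $\mathcal M_\alpha$. From $(e,c)$, the action $a$ leads to both $(\delta(e,c),0)$ and $(\delta(e,c),1)$.

Make $p$ true at all new states. Make $q$ true exactly at the states $(e,1)$, and $r$ exactly at the states $(e,c)$ with $e$ accepting. Add $(e_0,0)$ to $U$ and take it as the designated state.

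The trace is unchanged, and $\beta_0=0$. At time $t$, the test $q\leftrightarrow Kp$ succeeds at $(e,c)$ iff $c=\beta_t$. By induction, the loop can be executed $t$ times for every $t$, and the first component is then the state that the automaton reaches on $\beta_0\cdots\beta_{t-1}$. So $\theta'$ holds iff the trace has a prefix in $R$, that is, iff $\alpha$ is true. ∎

Under the clock semantics [7, 11], an agent cannot distinguish two points of a system if they have the same time and the same observation.

**Corollary 3.1.** *Under the clock semantics, with one agent whose observation is constant, model checking finite systems is PSPACE-hard for the fixed branching-time formula $\neg\mathsf E((q\leftrightarrow Kp)\,\mathsf U\,r)$ and for the fixed linear-time formula $\neg((q\leftrightarrow Kp)\,\mathsf U\,r)$.*

**Proof.** Read the map above as a system with initial states $U$. Then $Kp$ has the value $\beta_t$ at time $t$, and $r$ never holds on the cycles. So each formula holds at the start of all runs iff $\alpha$ is false. PSPACE is closed under complement. ∎

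The *characteristic sequence* of a unary NFA has a $1$ in position $t$ iff the NFA accepts $a^t$. Let $\bar R$ be $R$ with $0$ and $1$ exchanged.

**Corollary 3.2.** *Deciding whether the characteristic sequence of a unary NFA lies in the fixed $\omega$-regular language $\bar RX^\omega$ is PSPACE-complete.*

**Proof.** Read $\mathcal M_\alpha$ as an NFA with initial states $U$ that accepts where $p$ fails. Its characteristic sequence is the bitwise complement of the trace, which gives hardness. For membership, run the subset construction alongside a deterministic automaton for $\bar R$. For an NFA with $n$ states, the joint configuration repeats within $O(2^n)$ steps, so polynomial space suffices. ∎

## 4 Model checking without knowledge under iteration

Both $\theta$ and $\theta'$ test knowledge inside a loop. We now show that, with one action, this is unavoidable unless $\mathrm{PSPACE}=\Delta_2^p$. Throughout this section, $a$ is the only action.

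**Definition 4.1 (Flat formula).** A formula is flat if $K$ does not occur in any of its subprograms of the form $\pi^*$.

For example, $\langle a^*\rangle K[a^*]\hat Kp$ is flat, as is every formula without tests.

### 4.1 Lower bound

Here the unordered encoding of [17] is enough. Given a CNF $F$ of bounded clause width over $x_1,\dots,x_N$, let $x(t)_i=0$ iff the $i$-th prime divides $t$. By the Chinese remainder theorem, every assignment equals $x(t)$ for arbitrarily large $t$.

For each clause take a *clause cycle*, whose length is the product of the primes of its variables. Let the letter $\mathit{bad}$ hold at its current state at time $t$ iff $x(t)$ falsifies the clause. No other letter holds on clause cycles, and $\mathit{bad}$ holds nowhere else. Thus $K\neg\mathit{bad}$ holds at time $t$ iff $x(t)$ satisfies $F$.

**Proposition 4.1.** *Model checking $\mathrm{EPDL}_1(\{*\})$ on cycle maps is $\Delta_2^p$-hard.*

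**Proof.** Krentel [12] showed that it is $\Delta_2^p$-complete to decide whether the lexicographically greatest satisfying assignment of a Boolean formula exists and ends in $1$. Convert the formula to a 3-CNF $F$, listing the auxiliary variables last. The question becomes whether the greatest satisfying assignment $z$ of $F$ exists and has $z_m=1$, for a given $m\ge1$.

To the clause cycles of $F$, add for each $i\le N$ a cycle called *register $i$*, whose length is the $i$-th prime. Let $p$ hold at its current state iff $x(t)_i=1$. Let $q_h$ hold exactly on the registers $1,\dots,h$. Define

$$\zeta_0=\bot,\qquad\zeta_h=q_h\wedge\langle a^*\rangle\big(p\wedge K(\neg\mathit{bad}\wedge(\zeta_{h-1}\to p))\big).$$

The formula $\zeta_h$ has size $O(h)$. If $F$ is unsatisfiable, every $\zeta_h$ is false everywhere. Otherwise we claim that, at every time, $\zeta_h$ holds at the current state of a cycle iff that cycle is a register $i\le h$ with $z_i=1$.

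This is clear for $h=0$. Assume it for $h-1$. Then the displayed $K$-formula holds at time $t$ iff $x(t)$ satisfies $F$ and $x(t)_j\ge z_j$ for all $j<h$. By maximality of $z$, this means that $x(t)$ satisfies $F$ and agrees with $z$ on the first $h-1$ variables.

So $\zeta_h$ holds on a register $i\le h$ iff some such assignment has $x_i=1$. If $z_i=1$, then $z$ is one. If $z_i=0$, there is none, by agreement for $i<h$ and by maximality for $i=h$. On all other cycles $q_h$ fails. This proves the claim.

The reduction asks whether $\zeta_m$ holds at state $0$ of register $m$. ∎

**Proposition 4.2.** *On cycle maps, $\mathrm{MC}(\eta)$ is $\Theta_2^p$-hard, where*

$$\eta=\hat K\big(\langle a^*\rangle(p\wedge K\neg\mathit{bad})\wedge\neg\langle a^*\rangle(q\wedge K\neg\mathit{bad})\big).$$

**Proof.** Consider lists of 3-CNFs $F_1,\dots,F_{2m}$ whose satisfiable members form an initial segment. By Wagner's criterion [19], it suffices to reduce the question whether this segment has odd length. Equivalently, we ask whether there is an $i$ with $F_{2i-1}$ satisfiable and $F_{2i}$ unsatisfiable.

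Make the variable sets disjoint. Take fresh variables $y_j$, add $\neg y_j$ to each clause of $F_j$, and let $F$ be the conjunction of all resulting clauses. Then $F_j$ is satisfiable iff $F$ has a satisfying assignment with $y_j=1$.

To the clause cycles of $F$, add for each $i\le m$ a cycle whose length is the product of the primes of $y_{2i-1}$ and $y_{2i}$. On it, let $p$ and $q$ display the values of these two variables under $x(t)$. The formula under $\hat K$ holds on this cycle iff $F_{2i-1}$ is satisfiable and $F_{2i}$ is not. It fails on the clause cycles. ∎

### 4.2 Upper bound

We use the Chrobak–Martinez theorem ([5], with the corrected proof in [18]): *from a unary NFA one can compute in polynomial time a list of pairs $(c,d)$ of polynomially bounded natural numbers such that the set of accepted lengths is the union of the progressions $c+d\mathbb N$.* The value $d=0$ is allowed.

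Fix a pointed map and a flat formula $\phi$. Write boxes in terms of diamonds. Then decompose every program that contains $K$, using

$$\langle\pi;\pi'\rangle\psi\equiv\langle\pi\rangle\langle\pi'\rangle\psi,\qquad\langle\pi+\pi'\rangle\psi\equiv\langle\pi\rangle\psi\vee\langle\pi'\rangle\psi,\qquad\langle?\chi\rangle\psi\equiv\chi\wedge\psi.\tag{$\dagger$}$$

In the second rule the two copies of $\psi$ are shared. By flatness, no starred program has to be decomposed. We obtain an acyclic graph with $O(|\phi|)$ *nodes*. Each node is $\top$, a letter, a Boolean combination of its children, $K\psi$, or $\langle\pi\rangle\psi$ with $\pi$ free of $K$. In the last two cases the only child is $\psi$.

Tests without $K$ do not depend on the uncertainty set, and they can be evaluated in polynomial time by ordinary PDL model checking [8]. For a $K$-free program $\pi$, let $\mathrm{Len}_\pi(s,s')$ be the set of all $j$ such that some execution of $\pi$ leads from $s$ to $s'$ with exactly $j$ actions. For $s\in U_t$,

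$$s,t\vDash\langle\pi\rangle\psi\iff s',t+j\vDash\psi\text{ for some }s'\text{ and some }j\in\mathrm{Len}_\pi(s,s').\tag{$\ddagger$}$$

The product of the Kripke model with an automaton for $\pi$, in which successful tests are $\epsilon$-moves, gives a unary NFA for $\mathrm{Len}_\pi(s,s')$. Compute its progressions for all $s,s'$, for all programs $\pi$ that label nodes, and for $\pi=a^*$. Let $B\ge1$ be a polynomially bounded integer that exceeds every $c$ and $d$ obtained.

We have $s'\in U_t$ iff $t\in\mathrm{Len}_{a^*}(s,s')$ for some $s\in U$. Hence $U_{t+B!}=U_t$ for all $t\ge B$. So from time $B$ on, the truth value of any formula at any state has period $B!$.

**Definition 4.2 (Flag).** A flag of a node $\psi$ is a tuple $(\psi,s,d,\rho)$ with $s\in S$, $1\le d\le B$ and $0\le\rho<d$. It is *set* if $s,u\vDash\psi$ for some $u\ge B$ with $u\equiv\rho\pmod d$.

There are polynomially many flags. Since $d$ divides $B!$, a set flag has a witness $u<B+B!$ and also arbitrarily large witnesses.

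**Lemma 4.1.** *Given the values of the flags of all nodes strictly below a node $\psi$, one can decide $s,t\vDash\psi$ in polynomial time, with $t$ given in binary.*

**Proof.** Consider a node $\langle\pi\rangle\chi$ and a state $s\in U_t$. We claim that $s,t\vDash\langle\pi\rangle\chi$ iff, for some $s'$ and some progression $c+d\mathbb N$ of $\mathrm{Len}_\pi(s,s')$, one of the following holds:

1. $s',\,t+c+id\vDash\chi$ for some $0\le i\le B$;
2. $d>0$ and the flag $(\chi,s',d,(t+c)\bmod d)$ is set.

Take a witness $j=c+id$ in $(\ddagger)$. If $d=0$ or $i\le B$, then (1) holds. Otherwise $t+j\ge B$, and (2) holds. Conversely, (1) gives a witness directly. In case (2), the flag has a witness $u\ge t+c$, and then $u-t\in c+d\mathbb N$. This proves the claim.

Put $D=B+B^2$. By the claim, the values of any node at time $u$ can be computed from $U_u$, the given flags, and the values of its children at the times $u,\dots,u+D$. Boolean nodes and $K$-nodes need only time $u$.

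List $\psi$ and the nodes below it as $\psi_1,\dots,\psi_m=\psi$, children first. For $e=1,\dots,m$, evaluate $\psi_e$ at all states and at all times from $t$ to $t+(m-e)D$. Every value needed has been computed at an earlier stage, and each $U_u$ is obtained by repeated squaring of the matrix of $R_a$. The table has polynomially many entries. ∎

**Theorem 4.1.** *Model checking flat formulas with one action is $\Delta_2^p$-complete. For each fixed such formula $\phi$, the problem $\mathrm{MC}(\phi)$ is in $\Theta_2^p$, and $\mathrm{MC}(\eta)$ is $\Theta_2^p$-complete.*

**Proof.** Hardness is given by Propositions 4.1 and 4.2. For the upper bounds, determine the flags node by node, children first.

A flag $(\psi,s,d,\rho)$ is set iff there is a $u$ with $B\le u<B+B!$ and $u\equiv\rho\pmod d$ on which the procedure of Lemma 4.1 accepts. Such a $u$ has polynomially many bits. With the earlier flag values supplied as part of the query, this is an NP question. Once all flags are known, apply the lemma to $\phi$ at time $0$. This is a $\Delta_2^p$ algorithm.

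The flags of one node can be queried in parallel. For fixed $\phi$, the algorithm therefore uses a constant number of rounds of parallel NP queries. Polynomial time with constantly many such rounds equals $\Theta_2^p$ [3]. ∎

**Corollary 4.1.** *If $\{;,?\}\not\subseteq O$, then model checking $\mathrm{EPDL}_1(O)$ is in $\Delta_2^p$, and in $\Theta_2^p$ for each fixed formula.*

**Proof.** Without tests, every formula is flat. Suppose instead that composition is missing. Induction on $\pi$ shows two things. If $a$ occurs in $\pi$ outside all tests, then $[\![a]\!]\subseteq[\![\pi]\!]\subseteq[\![a^*]\!]$. Otherwise $[\![\pi]\!]$ is contained in the identity. So $\pi^*$ is equivalent to $a^*$ or to $?\top$, respectively. Replacing the outermost starred programs accordingly gives an equivalent flat formula of linear size. ∎

## 5 Complexity of all the fragments

The remaining cases use standard techniques.

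### 5.1 Lower bounds

**Proposition 5.1.** *Model checking $\mathrm{EPDL}_2(\{+\})$ and model checking $\mathrm{EPDL}_2(\{*\})$ are PSPACE-hard. For each $n$, some fixed formula of $\mathrm{EPDL}_2(\{*\})$ is $\Sigma_n^p$-hard. All of this holds on deterministic maps with one letter.*

**Proof.** Take a QBF $Q_1y_1\cdots Q_ny_nF$, where $F$ is a non-empty 3-CNF. The states are the triples $(C,i,e)$, where $C$ is a clause, $0\le i\le n$ and $e\in\{0,1\}$. Let $U$ consist of the states $(C,0,0)$, and let $p$ hold iff $e=1$.

For $i<n$, the action $a$ leads from $(C,i,e)$ to $(C,i+1,e')$, where $e'=1$ iff $e=1$ or $y_{i+1}$ is a literal of $C$. The action $b$ does the same with $\neg y_{i+1}$. For $i=n$, both actions loop.

A word of length $n$ over $\{a,b\}$ describes an assignment, and $Kp$ holds after it iff that assignment satisfies $F$. Replace each $\exists$ by $\langle a+b\rangle$, each $\forall$ by $[a+b]$, and $F$ by $Kp$. The resulting formula holds at the states of $U$ iff the QBF is true.

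For the star, we allow each $Q_i$ to bind a block $Y_i$ of variables, and we use $x(t)$ from Section 4.1. Extend each state by a residue $\rho$ modulo the product of the primes of the variables of $C$, with $\rho=0$ in $U$. Now $a$ only increments $\rho$. For $i<n$, the action $b$ leads from $(C,i,e,\rho)$ to $(C,i+1,e',0)$, where $e'=1$ iff $e=1$ or $x(\rho)$ satisfies a literal of $C$ over $Y_{i+1}$. For $i=n$ it loops.

After $a^{t_1}b\cdots a^{t_n}b$, the formula $Kp$ holds iff $F$ is satisfied when each $Y_i$ is assigned according to $x(t_i)$. So we replace $\exists$ by $\langle a^*\rangle\langle b\rangle$ and $\forall$ by $[a^*]\langle b\rangle$.

This formula depends only on the quantifier pattern. For odd $n$ and the alternating pattern $\exists\forall\cdots\exists$, the QBF problem with a 3-CNF matrix is $\Sigma_n^p$-complete [16]. This covers every level of the hierarchy. ∎

The next proposition is the known hardness of plan existence.

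**Proposition 5.2.** *The fixed formulas $\langle(a+b)^*\rangle Kp$ and $\langle(a^*;b^*)^*\rangle Kp$ are PSPACE-hard to check.*

**Proof.** The two formulas are equivalent. Read a complete NFA over $\{a,b\}$ with initial state $s$ as a map with $U=\{s\}$, in which $p$ marks the non-accepting states. The formulas then say that some word is rejected, which is PSPACE-hard to decide [17]. ∎

### 5.2 Upper bounds

**Proposition 5.3.**

1. *Model checking $\mathrm{EPDL}_\omega(\{;,?\})$ and model checking $\mathrm{EPDL}_1(\{;,+,?\})$ are in P.*
2. *If $\phi$ is iteration-free, then $\mathrm{MC}(\phi)$ is in LOGSPACE.*
3. *If $\phi\in\mathrm{EPDL}_\omega(\{*,?\})$, then $\mathrm{MC}(\phi)$ is in the polynomial hierarchy PH.*

**Proof.** (1) Without union and star, $(\dagger)$ produces a syntax tree of linear size in which all programs are atomic. Each occurrence of a subformula is needed for just one uncertainty set $U|^\sigma$, where $\sigma$ lists the actions of the modalities above it. Compute these sets from the top down, and then the truth values from the bottom up.

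With one action and no star, $(\dagger)$ with sharing produces linearly many nodes $\psi_1,\dots,\psi_m$, listed children first, in which the only program is $a$. For $e=1,\dots,m$, evaluate $\psi_e$ at all states and at the times $0,\dots,m-e$.

(2) Make all programs atomic by $(\dagger)$. For fixed $\sigma$, the set $U|^\sigma$ is first-order definable in the map. Hence $\phi$ expresses a fixed first-order property, which can be checked in logarithmic space.

(3) Every program is equivalent to a test, an action or a starred action. We use induction on the formula. Boolean connectives, tests, $K$ and $\langle a\rangle$ preserve membership in PH.

There are at most $|S|2^{|S|}$ pairs of a state and an uncertainty set. So $\mathcal M,s\vDash\langle a^*\rangle\psi$ iff there are $t<|S|2^{|S|}$ and $s'$ with $sR_a^ts'$ and $\mathcal M|^{a^t},s'\vDash\psi$. Since $R_a^t$ is computable by repeated squaring, this adds one existential quantifier over polynomially many bits. ∎

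### 5.3 The classification

In the last column below, an upper bound applies to every fixed formula of the fragment. "Complete" means in addition that some fixed formula of the fragment is hard.

**Theorem 5.1.** *The complexity of model checking $\mathrm{EPDL}_k(O)$ over finite uncertainty maps is as follows.*

| Actions | Constructors in $O$ | Formula in the input | Fixed formula |
|---|---|---|---|
| $k=1$ | no star | P-complete | in LOGSPACE |
| $k=1$ | star, but not both composition and test | $\Delta_2^p$-complete | $\Theta_2^p$-complete |
| $k=1$ | star, composition and test | PSPACE-complete | PSPACE-complete |
| $k\ge2$ | neither star nor union | P-complete | in LOGSPACE |
| $k\ge2$ | union, but no star | PSPACE-complete | in LOGSPACE |
| $k\ge2$ | star, but neither union nor composition | PSPACE-complete | in PH; each level has a hard formula |
| $k\ge2$ | star, and union or composition | PSPACE-complete | PSPACE-complete |

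**Proof.** Every fragment is in PSPACE by Theorem 2.1. Every fragment contains basic modal logic with one modality, whose model checking problem is P-hard [15].

Rows 1 and 4 then follow from Proposition 5.3. Row 2 follows from Propositions 4.1 and 4.2 and Corollary 4.1. Row 3 follows from Theorem 3.2, since $\theta'$ does not use union. Rows 5 and 6 follow from Propositions 5.1 and 5.3, and row 7 from Proposition 5.2. ∎

## 6 Conclusions and future work

We have shown that the full complexity of model checking EPDL is present in one fixed loop with one deterministic action. With a single action, it comes from testing knowledge under iteration. Without such tests the problem is $\Delta_2^p$-complete, and without iteration it is in P. With two actions, either union or iteration alone gives PSPACE-hardness when the formula is part of the input.

The last column of Theorem 5.1 describes the worst case within each fragment. It does not determine the complexity of each individual formula. The hardness proof for $\theta$ uses the non-solvability of the symmetric group on five points, so an algebraic classification of one-action formulas on cycle maps is a natural next step. It would also be useful to know how the table changes when the agent receives observations, as in contingent planning.
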